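\documentclass[journal,compsoc]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage[hidelinks]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\Sh}{\widehat{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\IEEEtitleabstractindextext{
\begin{abstract}
Mikaitis modelled a floating-point adder that does not normalize its
partial sums as one that gains a bit of precision at every carry, and
showed that its sums of $n\geq4$ terms are not monotonic. We give a
shorter proof by working in integers. In precision $p\geq2$, such an
adder counts upwards from $2^p-1$ without error, but cannot leave $2^p$.
The inputs are the known ones, rescaled; the simplification lies in the
argument, which consists of one invariant and one evaluated rounding.
It treats all $n\geq4$ at once, with or without a final rounding, under
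round-to-nearest ties-to-even, round-toward-zero, round-toward-negative
(positive addends), and round-toward-positive (negative addends).
\end{abstract}}

\title{Non-Monotonicity of Multi-Term Adders with Precision Growth:
A Proof in Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

For vectors $x$ and $y$, write $x\leq y$ if $x_i\leq y_i$ for every $i$.
A function $f$ is \emph{monotonic} if $x\leq y$ implies
$f(x)\leq f(y)$. Exact summation has this property, and so does any
composition of IEEE~754 additions~\cite{ieee19}. Many multi-term adders,
however, postpone normalization until the end, so that their precision
depends on the data. The main theorem of
Mikaitis~\cite[Thm.~3.3]{mika24} says that monotonicity is then lost for
four or more terms. This note simplifies its proof.

\subsection{An example with four bits}

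Take four-bit significands and round toward zero. In $15+1+1+1$, the
first addition carries into a fifth bit, which the adder keeps, and the
partial sums are $16$, $17$, and $18$. In $16+1+1+1$ nothing carries, so
the adder has only four bits and cuts $17$ back to $16$ each time. Both
answers fit in four significant bits, and the larger input has produced
the smaller one.

\subsection{Non-monotonic addition in the literature}

Fasi, Higham, Mikaitis, and Pranesh~\cite{fhmp21} observed the effect on
NVIDIA tensor cores, by adding equal small terms to a power of two and
to its predecessor. Mikaitis~\cite{mika24} introduced the model used
below and proved the theorem with inputs of the same kind. His is the
simplest earlier proof known to us. It takes three consecutive
floating-point numbers, states the thresholds below which an addend is
absorbed in precisions $p$ and $p+1$, and follows two sums one addition
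at a time. It is written out for $n=4$ and round-to-nearest.

Valpey et al.~\cite{vlpg25} later formalized tensor cores in
satisfiability modulo theories, and Jiang and Zheng~\cite{jizh25} used
such encodings to study how non-monotonicity depends on the number of
terms and of padding bits. Stagnation, in which a running sum absorbs
its addends, is analysed by Mikaitis and Woolfenden~\cite{miwo26}.

\subsection{Our contributions}

\begin{enumerate}
\item We replace the thresholds and the step-by-step evaluation by one
invariant: the accumulator holds an integer below $2^q$, where $q$ is
its current precision. The invariant involves neither $n$ nor the
rounding mode, so every case of the theorem follows from the same few
lines (Theorem~\ref{thm:main}).
\item Separately, we show two senses in which the four-term example is
minimal, for positive floating-point addends and a final rounding.
Under round-to-nearest no example has fewer inexact roundings, and under
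round-toward-zero there is no three-term example. Under round-to-nearest
with $p\geq4$ there is one, which corrects a side statement
of~\cite{mika24} (Section~\ref{sec:discussion}).
\end{enumerate}

The earlier proof is already short, and we claim no new mechanism. Up to
scaling and length, the inputs in Theorem~\ref{thm:main} are those
of~\cite{fhmp21,mika24}. The likeness of these adders to fixed-point
accumulators is noted in~\cite[Sec.~3.3]{mika24}, and the exactness of
fixed-point accumulation is classical~\cite{kuli13}. No result from
these works is used in our proofs.

\section{Background}

\subsection{Floating-point numbers}

The binary floating-point numbers of precision $q$ are
\[
  \F_q=\{m2^e : m,e\in\mathbb{Z},\ |m|<2^q\}.
\]
Thus $\F_q\subset\F_{q+1}$, and $\F_q$ contains every positive integer
below $2^q$. The starting precision is $p\geq2$. Exponents are unbounded
except in Section~\ref{sec:range}.

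\subsection{Rounding}

We write $\fl_q$ for rounding to $\F_q$ in one fixed
mode~\cite{ieee19}: to nearest with ties to even (RN), toward zero (RZ),
toward negative (RD), or toward positive (RU). In each mode $\fl_q$ is
nondecreasing and fixes the elements of $\F_q$.

The numbers $2^p=2^{p-1}\cdot2$ and $2^p+2=(2^{p-1}+1)\cdot2$ are
adjacent in $\F_p$, and the first has the even significand. Hence
\begin{equation}\label{eq:round}
  \fl_p(2^p+1)=2^p\qquad\text{under RN, RZ, and RD.}
\end{equation}

\section{Results}

\subsection{Addition with precision growth}

We use the adder $\mathrm{flr}$ of~\cite[Sec.~3.1]{mika24}, making
explicit the precision that one addition passes to the next. The
accumulator is a pair $(s,q)$ of a value and a precision, initially
$(x_1,p)$. To add $x_i$, let $t$ be the least power of two exceeding
$\max(|s|,|x_i|)$, and say that the addition \emph{carries} if
$|s+x_i|\geq t$. The new pair is $(s',q')$, where
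\[
  q'=\begin{cases}
       q+1 & \text{on a carry},\\
       q   & \text{otherwise},
     \end{cases}
  \qquad s'=\fl_{q'}(s+x_i).
\]
Let $S(x)$ be the value held after adding $x_2,\dots,x_n$ in turn, and
let $\Sh(x)=\fl_p(S(x))$ be the sum with the final rounding.

\subsection{Non-monotonicity of the sum}

\begin{theorem}[Mikaitis]\label{thm:main}
Let $p\geq2$ and $n\geq4$. Neither $S$ nor $\Sh$ is monotonic on the
positive vectors of $\F_p^n$ under RN, RZ, or RD, or on the negative
vectors of $\F_p^n$ under RN, RZ, or RU.
\end{theorem}

\begin{proof}
Compare $x=(2^p-1,1,\dots,1)$ with the larger vector
$y=(2^p,1,\dots,1)$.

On $x$, the value $s$ is always an integer below $2^q$: adding $1$ can
reach $2^q$ only by a carry, which raises $q$. Every addition is
therefore exact, and $S(x)=2^p+n-2$.

On $y$, adding $1$ to $(2^p,p)$ does not carry, so by~\eqref{eq:round}
the pair never changes. Thus
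\[
  S(y)=2^p<2^p+2\leq S(x).
\]
Since $2^p$ and $2^p+2$ lie in $\F_p$, the same holds for $\Sh$.

Negating the addends and exchanging RD with RU negates every computed
value, which gives the negative case.
\end{proof}

The statement in~\cite{mika24} allows real addends, and follows because
$\F_p\subset\mathbb{R}$. Its corollaries follow as they do there.

\begin{corollary}
Inner products of length $n\geq4$ accumulated by $S$ or $\Sh$ are not
monotonic, for the rounding modes and signs of the terms in
Theorem~\ref{thm:main}. Neither are the entries of matrix--vector and
matrix--matrix products computed in this way.
\end{corollary}

\begin{proof}
Take all entries of the second factor equal to $1$. The multiplications
are then exact, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Bounded exponents}\label{sec:range}

The model commutes with scaling by powers of two. After scaling by
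$2^{1-p}$, the inputs in the proof are $2^{1-p}$, $2-2^{1-p}$, and $2$,
and the lower bound on $S(x)$ is $2+2^{2-p}$. These four numbers belong
to every IEEE-style format with $e_{\max}\geq1$,
$e_{\min}=1-e_{\max}$, and subnormals. If $n$ is so large that the sum
of $x$ overflows, its result is at least the largest finite number of
the format, so the bound persists. Theorem~\ref{thm:main} therefore
holds in all these formats.

\section{Discussion}\label{sec:discussion}

The proof is complete at this point. We now ask whether other inputs
could give a smaller example.

\subsection{The number of roundings}

For $n=4$, the two evaluations in the proof contain three inexact
roundings, all equal to~\eqref{eq:round}. Under RN this number cannot be
reduced.

\begin{proposition}
Under RN, let $x\leq y$ be positive vectors in $\F_p^n$ with
$\Sh(x)>\Sh(y)$. Then the two evaluations, including their final
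roundings, together contain at least three inexact roundings.
\end{proposition}

\begin{proof}
Let $k_x$ and $k_y$ count the inexact roundings. Put $r=\Sh(y)$, and let
$r+d$ be its successor in $\F_p$. Rounding a number in $(0,r+d)$ to $p$
or more bits changes it by at most $d/2$.

Once a quantity in an evaluation is at least $r+d$, so are all later
ones. This never happens for $y$, and so $\sum y_i\leq r+k_yd/2$. It
does happen for $x$, and stopping when it first does gives
$r+d\leq\sum x_i+k_xd/2$. Since $\sum x_i<\sum y_i$, we obtain
$k_x+k_y>2$.
\end{proof}

\subsection{The number of terms}

According to~\cite[Thm.~3.2]{mika24}, the final rounding restores
monotonicity when $n=3$. For positive floating-point addends this is
true under RZ and RD, so the bound $n\geq4$ in Theorem~\ref{thm:main}
cannot be lowered to $3$. Under RN it can fail through double rounding.

\begin{proposition}
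On the positive vectors of $\F_p^3$, the sum $\Sh$ is monotonic under RZ
and RD. If $p\geq4$, it is not monotonic under RN.
\end{proposition}

\begin{proof}
Under RZ and RD we have $\fl_p\circ\fl_q=\fl_p$ for $q\geq p$, so
$\Sh(x)=\fl_p(S(x_1,x_2)+x_3)$. As $S(x_1,x_2)$ is symmetric, it is
enough to show $S(a,z)\leq S(b,z)$ for $z>0$ and adjacent positive $a<b$
in $\F_p$. This is clear unless $a+z$ carries and $b+z$ does not. In
that case the threshold $t$ of $a+z$ satisfies $a<t\leq b$, so $b=t$.
Scale so that $b=2^p$ and $a=2^p-1$. Then $S(a,z)=\lfloor a+z\rfloor$,
while $S(b,z)$ is the largest even integer not exceeding $a+z+1$, which
is at least $\lfloor a+z\rfloor$.

Under RN with $p\geq4$, compare $(2^p-1,1,11/4)$ with $(2^p,1,11/4)$.
The first addition leaves the pairs $(2^p,p+1)$ and $(2^p,p)$,
respectively. The second rounds $2^p+11/4$ to $2^p+3$ and to $2^p+2$.
The final rounding sends the tie $2^p+3$ to $2^p+4$, so the smaller
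input has the larger sum.
\end{proof}

\section{Conclusion}

An adder with precision growth is an exact counter when it starts at
$2^p-1$, and under RN, RZ, or RD it stagnates when it starts at $2^p$.
Three increments take the counter to the next floating-point number
above $2^p$, and this gives non-monotonicity for every $n\geq4$.

\end{document}
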